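# Every Level of Nested Cuts Can Save a Logarithmic Factor in Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of Prolog programs often begin by removing the cut. We determine the worst-case cost of doing so exactly. We consider ground queries over infinitely many constants, which can only be compared for equality, and we count the elementary steps of a standard interpreter, including those of unification. For every $d\ge1$, we present a class of queries that is decided in linear time with $d$ nested cuts, whereas every program that nests fewer cuts at run time needs $\Omega(n\log n)$ steps. The same bound holds if only the termination behavior has to be preserved. It is tight, since a logarithmic overhead suffices to remove all cuts. In the same model, a further class is decided in linear time with destructive assignment, but needs $\Omega(n\log n)$ steps with arbitrarily nested cuts.

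## 1 Introduction

Whether logic programs need the cut for efficiency is an old question. Debray and Warren (1990) argue that most of its common uses can be left to the compiler. Schneider-Kamp et al. (2010) remove cuts in order to prove termination, and Giesl et al. (2012) extend this approach to complexity analysis. The transformation of Schneider-Kamp et al. is sound, but it can turn terminating programs into non-terminating ones. Exact translations exist, because cut-free programs are Turing-complete. This leaves open how much efficiency an exact translation must lose, and whether the loss can be avoided by keeping a few cuts.

**Example 1.** Let $A$ be a term with $k$ variables, and let $U$ be a much larger term in which these variables occur many times. Unifying $A$ with a ground term $X$ of the same shape instantiates all these occurrences in $O(k)$ steps. To use $U$ again with another $X$, one has to backtrack. A cut-free program then forgets what it has found out. With a cut, one bit survives:

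```
no(A,X,U) ← eq(A,X), check(U), !, fail.        eq(X,X).
no(A,X,U).
```

If `check` uses the same idiom with a second term, the cuts are nested.

We show that no reorganization of the program can make up for this idiom, at any depth of nesting. Our results concern ground queries whose constants can only be compared for equality, and running time includes the work of unification.

- For every $d\geq 1$, some class of queries takes linear time with $d$ nested cuts and $\Omega(n\log n)$ time with fewer (Thm. 2 and 4). The case $d=1$ separates programs with cut from cut-free programs.
- The same gap occurs if the second program only has to terminate on the same queries (Cor. 1).
- Some class takes linear time with destructive assignment and $\Omega(n\log n)$ time with arbitrary use of the cut (Thm. 5).

All these bounds are attained by cut-free programs with a disequality test on constants (Thm. 1). So in the worst case, removing one level of cuts is as expensive as removing all of them.

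Ponder et al. (1988) asked whether languages without side effects, Prolog among them, are inherently less efficient. The closest result to ours is due to Pippenger (1997), who proved a tight logarithmic gap between Lisp with and without mutation. He also treats constants as opaque, and in addition he requires computations to be on-line. Bird et al. (1997) showed that lazy evaluation solves his problem in linear time. Related separations concern addresses (Ben-Amram and Galil 1992) and control operators at higher types (Hillerström et al. 2020). Restricted forms of the cut have been studied semantically (Andrews 2003). Our bounds need no on-line restriction, and they apply to programs with logical variables and backtracking.

We use two known ideas. One is Chazelle's (1990) observation that a short pointer traversal can reach many items only if these have nearby common ancestors. The other is to divide a computation into blocks and enumerate their possible connections, as in (Hopcroft et al. 1977).

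Sect. 2 fixes the cost model and proves the upper bound. Sect. 3 presents the hard queries. In Sect. 4, we bound what an arbitrary program can learn about these queries in a given time. Sect. 5 derives the lower bounds, and Sect. 6 concludes.

## 2 Derivations and Their Cost

A *program* is a finite sequence of clauses whose bodies may contain cuts. It is executed with Prolog's selection and search rules, cf. (Schneider-Kamp et al. 2010). The signature has finitely many symbols of positive arity and infinitely many constants.

We allow the pre-defined predicates `var`, `nonvar`, and `neq`, where `neq(s,t)` succeeds iff `s` and `t` are different constants. There is no arithmetic, no order on constants, and no `assert`. The predicate `fail` has no clauses. *Assignment* (`setarg`) replaces an argument of a term in one step. It is only available where we say so.

**Definition 1 (Configuration, Run).** A *configuration* is a directed graph of *records*, also called a *heap*. Each occurrence of a symbol in the query or in a copy of a clause has a record, with edges to its arguments. The query is stored as a tree. Each variable has a record, with an edge to its value once it is bound. Further records form three linked lists: the goal, the pairs of terms still to be unified, and the choice points. An *anchor* record points to these lists. Existing records are changed only by binding variables. A *step* does one of the following:

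- It follows one binding.
- It processes the first pair. That is, it discards a pair of identical records, or binds a variable (of two variables, the younger), or compares two symbols and replaces the pair by the pairs of arguments, from left to right.
- It evaluates a pre-defined predicate.
- It selects the leftmost atom and *starts* its first clause. The clause is copied, its body replaces the atom, and its head is paired with the atom. If there is a further clause, a choice point with an edge to the old anchor is pushed.
- It executes a cut. The record of a cut points to the list of choice points that was current when the atom for its clause was selected. This list is reinstated.

A step that fails *resumes* the topmost choice point: it resets the heap to the configuration in which the atom was selected, and it starts the next clause. A *run* ends with success when no goal and no pair is left, and with failure when there is no choice point to resume. Its *time* is its number of configurations.

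Universal termination of a query $Q$ refers to the run of $Q,\mathtt{fail}$. As in Prolog systems, there is no occurs check. The program in Sect. 3 never needs one, and our lower bounds remain valid if it is performed at no cost.

The configurations of a run are the *nodes* of its *search tree*. If a node starts a clause, its parent is the node at which the atom was selected. Otherwise, its parent is its predecessor in the run. The run traverses this tree depth-first. Every node counts as its own ancestor and descendant.

**Definition 2 (Cut Depth).** The *origin* of a cut is the node at which the atom for its clause was selected. The *cut depth* of a run is the maximal number of different origins of cuts that occur together in one goal.

A cut remains in the goal along a branch until it is executed. It then removes exactly the choice points of the descendants of its origin. Origins correspond to the marks $m$ of the cuts $!_m$ in (Schneider-Kamp et al. 2010). So the cut depth is at most the maximal number of *active cuts* in their sense.

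*Data constants* are constants of the query that do not occur in the program. A *test* is a step that compares two different occurrences of data constants. A record is *visible* if it lies within a fixed distance of the anchor. By Def. 1, for each program we can choose this distance and a constant $c\ge2$ such that the following holds.

- **(P1)** Records have at most $c$ outgoing edges, nodes have at most $c$ children, and at most $c$ records are visible at any node. Constants that are compared are visible.
- **(P2)** The heap of a node contains that of its parent. A step creates at most $c$ records and edges, including a new anchor. Each new edge points to a new record or to one that was visible before the step.
- **(P3)** Replace each occurrence of a data constant by its position in the query. Then the next configuration is determined by the current one and, for a test, by its outcome.

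We always regard configurations as in (P3), so that runs on queries of the same shape can be compared. The next lemma states that an old record can only be reached along old edges.

**Lemma 1 (Access Paths).** *Let $x$ be a record in the heap of $v$ that is visible at $v'$, where $v'$ is $v$ or a later node. Then the heap of $v$ has a path to $x$ that starts in a record visible at $v$, and each record on this path is visible at some node of the run from $v$ to $v'$.*

*Proof.* We use induction on $v'$. The case $v'=v$ is trivial. Otherwise, take a shortest path from the anchor of $v'$ to $x$. All its records are visible at $v'$, and its first edge was created after $v$. Let $z$ be the target of the last edge on it that was created after $v$. The rest of the path, including $z$, lies in the heap of $v$. By (P2), $z$ was visible at $v$ or at a later node before $v'$. Now apply the induction hypothesis to $z$. ∎

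The upper bound is the usual simulation of memory by a tree, cf. (Pippenger 1997).

**Theorem 1 (Cut Elimination).** *For every program, possibly with cuts and assignment, there is a cut-free program without assignment that succeeds, fails, and diverges on the same ground queries. Its only pre-defined predicate is `neq`, applied to ground terms. If the original run on a query of size $n$ takes time $t$, the new one takes time $O((n+t)\log(n+t))$.*

*Proof.* The new program implements Def. 1. It numbers the records consecutively by bit lists and stores the heap as a ground binary trie. Reading, adding, or changing a record takes $O(\log(n+t))$ steps, since only one path of the trie is copied. A choice point stores the old trie.

The query is converted with one clause per symbol of positive arity. A constant is recognized by being either `nil` or in relation `neq` to `nil`. Constants are compared by unification and `neq`. All case distinctions concern ground terms and are mutually exclusive, and each wrong alternative fails in $O(1)$ steps. ∎

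## 3 Hard Queries

Fix $d\ge1$. For a large integer $s$, let
$$M=100d,\qquad q=2^s,\qquad N=q^M,\qquad L=(M-1)s,\qquad R=2^L=N/q.$$
Asymptotic notation refers to $s\to\infty$. Hidden constants may depend on $d$ and on the program under consideration.

An *array* is a sequence of $k$ *cells*, where $k$ is a power of $q$ with $N^{0.9}\le k\le N/q^8$. For such a $k$, we identify the *words* $w\in\{0,1\}^L$ with the pairs $(\alpha,\beta)$ where $0\le\alpha<k$ and $1\le\beta\le R/k$. A word selects the addresses
$$\gamma_k(w,i)=(\alpha+i\beta)\bmod k\qquad(1\le i\le L).$$
Since $LR/k<k$, we have:

- **(A1)** The $L$ addresses of a word are distinct.
- **(A2)** For fixed $i$, each address equals $\gamma_k(w,i)$ for exactly $R/k$ words $w$.
- **(A3)** For fixed $i\ne i'$, the addresses $\gamma_k(w,i)$ and $\gamma_k(w,i')$ determine $w$.

**Definition 3 (Layout, Instance).** A *layout* consists of arrays with $\Theta(N)$ cells in total and of at most $N^{1/2}$ *walks*. A walk is a sequence of *stages*, and $\sigma^-,\sigma^+$ denote the neighbors of the stage $\sigma$. Each stage *reads* one array and consists of $L$ *tasks* $(\sigma,1),\dots,(\sigma,L)$. We require that an array of size $k$ is read by at most $k/M^2$ tasks, and that the number of stages is $Z=\Theta(N/s)$.

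A *secret* $\omega$ assigns a word $\omega_\sigma$ to each stage. The *cell of the task* $(\sigma,i)$ is cell $\gamma_k(\omega_{\sigma^-},i)$ of the array read by $\sigma$. For the first stage of a walk, $0^L$ replaces $\omega_{\sigma^-}$.

In the *instance* for $\omega$, the cells hold pairwise different constants. The task $(\sigma,i)$ is the term $\mathtt{task}(y_0,y_1)$, where for $b=\omega_\sigma[i]$, $y_b$ is the constant in its cell and $y_{1-b}$ occurs nowhere else. The secret is *even* or *odd* according to the parity of $\sum_\sigma\omega_\sigma[1]$.

So comparing the tasks of a stage with their cells reveals the cells of the next stage. We encode instances as ground queries of size $n=\Theta(N)$ whose shape does not depend on $\omega$.

**Example 2 (The Class $\mathcal Q_d$).** Let $f=q^8$ and take a complete $f$-ary tree of depth $d$. Each vertex at level $\ell\in\{1,\dots,d\}$ is an array of size $k_\ell=N/f^\ell$. Each leaf has one walk. If $a_1,\dots,a_d$ are the arrays on the path to the leaf, its walk reads $a_1,\dots,a_d$ in turn, and does so $\lfloor k_d/(M^2L)\rfloor$ times. As $k_d=N^{0.92}$, this is a layout.

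Let $p_\ell$ be the bit list $1^{\ell-1}0$. The table $S_\ell$ is a complete binary tree of depth $L$, built with the symbol `n`. At position $w$ it holds $\mathtt n(\mathtt a(e_1),\dots\mathtt n(\mathtt a(e_L),\mathtt{nil})\dots)$, where $e_i$ is $p_\ell$ followed by the $\log_2k_\ell$ bits of $\gamma_{k_\ell}(w,i)$. The term $S=\mathtt n(S_1,\dots\mathtt n(S_d,\mathtt{nil})\dots)$ has size $O(Rs^2)=o(N)$.

A stage that reads level $\ell$ is written $\mathtt{st}(p_\ell,\mathit{Cs})$, where $\mathit{Cs}$ lists its tasks. An array at level $\ell$ is written $\mathtt{sub}(p_\ell,X,\mathit{Js})$. Here $X$ is the complete binary `n`-tree of its constants, and $\mathit{Js}$ lists its children or, for $\ell=d$, the stages of its walk. Let $\mathit{Is}$ list the arrays at level 1. Then $\mathcal Q_d$ consists of the queries $\mathtt{par}(S,\mathit{Is},0^L,0)$, for all large $s$, all secrets, and all choices of constants.

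The following program $\mathcal P$ handles all these classes. It also contains the four facts `xor(B,C,D)` with $D=B\oplus C$.

```
par(S,Is,W,B) ← link(S,A,U), run(Is,A,U,W,B).

at([],X,X).
at([0|P],n(Y,Z),X) ← at(P,Y,X).
at([1|P],n(Y,Z),X) ← at(P,Z,X).

link(nil,A,nil).
link(a(P),A,X) ← at(P,A,X).
link(n(S,S1),A,n(U,U1)) ← link(S,A,U), link(S1,A,U1).

match(nil,[],[]).
match(n(X,Xs),[task(X,Y)|Cs],[0|W]) ← match(Xs,Cs,W).
match(n(X,Xs),[task(Y,X)|Cs],[1|W]) ← match(Xs,Cs,W).

run([],A,U,W,0).
run([st(P,Cs)|Is],A,U,W,B) ← at(P,U,U1), at(W,U1,Xs),
    match(Xs,Cs,[C|V]), xor(B,C,B1), run(Is,A,U,[C|V],B1).
run([sub(P,X,Js)|Is],A,U,W,B) ← xor(C,1,C1),
    no(P,X,Js,A,U,W,C1), xor(B,C,B1), run(Is,A,U,W,B1).

no(P,X,Js,A,U,W,C) ← at(P,A,X), run(Js,A,U,W,C), !, fail.
no(P,X,Js,A,U,W,C).
```

**Theorem 2 (Linear Time with Cut Depth $d$).** *On $\mathcal Q_d$, the program $\mathcal P$ succeeds exactly for the even secrets. It terminates universally in time $O(n)$, with cut depth $d$. If the last argument of the query is changed to $1$, the same holds with "odd" instead of "even".*

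*Proof.* The call of `link` takes time $O(|S|)$. Afterwards, the subterm of `A` at $p_\ell$ is a complete tree of $k_\ell$ distinct variables, and `U` is $S$ with each address replaced by its variable. From the second use of an address on, the new variable in `U` is the younger one. So chains of bindings have bounded length.

By induction on the nesting of the lists, `run(Is,A,U,W,B)` has one answer if the stages in `Is` have parity `B`, and none otherwise. For a stage, `W` is the previous word and `Xs` contains the constants in the cells of its tasks. Thus `match` computes the next word, in time $O(L)$. For an array at level $\ell$, `at(P,A,X)` binds the variables of this level in time $O(k_\ell)$. The call of `no` succeeds iff `Js` does not have parity `C1`, i.e., iff it has parity `C`. It leaves these variables unbound.

Each list `Js` is evaluated at most twice per evaluation of the enclosing list. Hence the total time is $O(2^dn)$. At most $d$ calls of `no` are nested. ∎

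**Example 3 (The Class $\mathcal Q_*$).** Let $d=1$ and take $f=q^8$ arrays of size $k=N/f$. There are $N^{1/2}$ walks. Each reads all arrays in the same order, spending $\lfloor k/(M^2LN^{1/2})\rfloor$ consecutive stages on each. A query of $\mathcal Q_*$ contains the table $S$ and the list of the arrays, each with its segments of the walks.

With assignment, the parity can be computed in linear time. We link the table once, using a shared term $\mathtt m(X)$ for each address, and we keep the list of the current words of all walks. For each array, we overwrite the $k$ arguments $X$ and advance all walks.

## 4 From Search Trees to Views

In this section, we fix a layout for each $s$, an arbitrary program, and some $\delta\in(0,1]$. The constants in cells and tasks are chosen outside the program, and the secret is chosen uniformly at random. Every run is stopped after $T=\lfloor\delta Ns\rfloor$ nodes. Hidden constants do not depend on $\delta$.

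We first describe, independently of any particular program, what it means to have an array bound into a large term as in Ex. 1. Let $\Delta=q^{1/4}$, and let $D=\Theta(s)$ be the largest integer with $c^{D+1}\le\Delta$.

**Definition 4 (Halo, Loaded Array).** The *halo* of a cell in a heap is the set of records with a path of length at most $D$ to the cell's record. A cell of an array of size $k$ is *crowded* if its halo has more than $R/(kq^2)$ records. The array is *loaded* if at least $k/q^2$ of its cells are crowded.

Note that $q^5\le R/(kq^2)\le N^{0.1}/q^3$, and that each record lies in at most $\Delta$ halos of a heap.

**Lemma 2 (Crowded Cells).**

(a) *Initially no cell is crowded. Crowded cells stay crowded along a branch, and a node has at most $c\Delta$ more crowded cells than its parent.*

(b) *At each node, only $O(s\Delta q^5)$ arrays have $k/(2q^2)$ or more crowded cells, where $k$ is the size of the respective array.*

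*Proof.* (a) Initial halos have at most $D+1$ records. By (P2), halos can only grow along a branch. A halo grows only if its cell is within distance $D$ of the target of a new edge.

(b) The heap has $O(Ns)$ records, so the sizes of all halos add up to $O(Ns\Delta)$. Each of the arrays in question contributes at least $R/(2q^4)=N/(2q^5)$. ∎

Next, we single out the tests that can have the outcome "equal".

**Definition 5 (Hit).** The *home* of the occurrence in a cell is this cell. The home of the two occurrences in a task is the cell of the task. A test *involves* the tasks and stages that contain its occurrences. It is a *hit* if its occurrences have the same home and do not belong to the same task. It then *hits* the tasks and stages involved. A stage is *explored* in a sequence of nodes if at least $s$ of its tasks are hit there.

A test that is no hit has the outcome "different". The outcome of a hit is determined by the bits $\omega_\sigma[i]$ of the tasks that it hits. By (A1), a test hits at most one task of each stage.

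Backtracking erases the results of a subtree, except for the information which choice point is resumed. To exploit this, we divide the search tree into a few regions.

**Definition 6 (Region, Block, View).** Let $K=N^{0.8}$. Going bottom-up, mark a node if its subtree, without the subtrees of nodes already marked, has at least $K$ nodes. Also mark the root. A *region* consists of all nodes with the same nearest marked ancestor. A *block* is a maximal sequence of consecutive nodes of the run within one region.

The *view* of a node $v$ is the run up to and including $v$, without the subtrees of those marked nodes that are not ancestors of $v$.

At most $T/K$ nodes besides the root are marked. So there are $O(sN^{0.2})$ blocks. Each region, and hence each block, has at most $cK$ nodes. If $v'$ is in the view of $v$, then all marked ancestors of $v'$ are ancestors of $v$, and the view of $v'$ is an initial segment of the view of $v$. The view of the last node of a block ends with the whole block.

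Since marking depends on the future of a run, we consider all possible views at once. A *script* is a list of at most $T/K$ pairs $(t,i)$ with $0\le t,i\le T$. The corresponding *scripted run* follows Def. 1 for at most $T$ steps, but obeys these pairs in order: after $t$ executed steps, it discards its current configuration and resumes the $i$-th choice point. It stops if there is no such choice point. Each view is an initial segment of a scripted run, and there are only $2^{O(s^2N^{0.2})}$ scripts.

Fix a script and let $h=N^{0.9}/(2q)$. Imagine an observer of the scripted run. After each test, the observer is told whether it was a hit, and the bits of the tasks that were hit. Then we *disclose* to the observer, one at a time, each further word $\omega_\sigma$ such that

- $\sigma$ is now explored, or
- $\sigma^+$ has been hit, or
- $\sigma^+$ has been involved in $h$ tests.

By (P3), the observer knows all configurations so far.

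**Definition 7 (Guess, Opening).** A *guess* is a test that hits a stage $\sigma^+$ while $\omega_\sigma$ is undisclosed. A test *opens* $\sigma^+$ if it makes $\sigma$ explored while $\omega_\sigma$ is undisclosed, and it does not hit $\sigma^+$. The opening is *relevant* if, at its node, the array of $\sigma^+$ has fewer than $2k/q^2$ crowded cells.

Fix an interval of $cK$ steps, and consider its relevant openings in the order of disclosure. Each has $L$ halos, namely those of the cells of the opened stage, taken in the heap of its node. The opening is *clean* if none of these cells is crowded and its halos are disjoint from each other and from those of all earlier clean openings in the interval. Otherwise it is *lucky*.

**Lemma 3 (Luck Is Rare).** *With probability $1-o(1)$, every interval of $cK$ steps of every scripted run contains at most $2N^{0.21}$ guesses and at most $5cK/\sqrt q$ lucky openings.*

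*Proof.* Fix a script and an interval. Consider a moment at which $\omega_\sigma$ is undisclosed and $\sigma^+$ has not been hit. We claim:

$(*)$ Given the observer's information and all other words, each value of $\omega_\sigma$ has probability at most $2q/R$.

Indeed, $\omega_\sigma$ only affects the bits of the tasks of $\sigma$ and the homes of the tasks of $\sigma^+$. So a value is consistent with the observations iff it has the observed bits and turns none of the earlier tests involving $\sigma^+$ into a hit. At most $s$ bits have been observed, and there are at most $h$ such tests. A test with both occurrences in $\sigma^+$ is never a hit. By (A2), every other test excludes at most $R/k$ values. Hence at least $R/q-hR/k\ge R/(2q)$ values remain, and they are equally likely. This proves $(*)$.

By $(*)$ and (A2), each test is a guess with conditional probability at most $4q/N^{0.9}$.

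Now consider a relevant opening, just before the word is disclosed. The halos of the earlier clean openings are known to the observer. As a test opens at most two stages, they contain at most $2cKLN^{0.1}/q^3$ records. Thus they meet the current halos of at most $2cL\Delta N^{0.9}/q^3\le k/q^2$ cells. Together with the crowded cells, this gives at most $3k/q^2$ cells to avoid. By $(*)$ and (A2), the stage uses one of them with probability at most $6L/q$.

Moreover, the array has at most $k\cdot R/(kq^2)\cdot\Delta$ ordered pairs of cells whose halos meet and whose first cell is not crowded. By $(*)$ and (A3), the stage uses such a pair with probability at most $2L^2\Delta/q$. So for large $s$, the opening is lucky with conditional probability at most $q^{-1/2}$.

Let $X$ count the successes in at most $m$ trials, each of conditional probability at most $p$. Then $E[2^X]\le(1+p)^m\le2^{2pm}$, and so
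$$\Pr[X\ge2pm+N^{0.21}]\le2^{-N^{0.21}}.$$
We apply this to the at most $cK$ tests and the at most $2cK$ openings of the interval. A union bound over all scripts and intervals finishes the proof. ∎

We return to the actual run. The next theorem says that a fast program must follow the walks in order, and that it must load an array in order to work on it.

**Definition 8 (Premature and Cold Stages).** A stage $\sigma$ with a predecessor is *premature* if it is hit at some node $v$, although $\sigma^-$ is not explored in the view of $v$ without $v$. A stage is *cold* if it is explored in the view of some node at which its array is not loaded.

**Theorem 3 (Few Premature and Cold Stages).**

(a) *With probability $1-o(1)$, at most $N^{0.45}$ stages are premature.*

(b) *The expected number of cold stages is at most $(2/M+O(\delta)+o(1))\,Z$.*

*Proof.* We define the guesses and openings at a node with respect to its view. Whether an opening is clean is decided in the interval that starts with its block. The event of Lemma 3 fails with probability $o(1)$, so we may assume that it holds. Summing over the blocks, the run has $O(sN^{0.41})$ guesses and $O(sN/\sqrt q)=o(Z)$ lucky openings.

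Call a stage *overtested* if at least $h$ tests of the run involve it. There are at most $2T/h=O(sqN^{0.1})$ such stages.

(a) Let $\sigma$ be premature at $v$ and not overtested. Then the first hit on $\sigma$ in the view of $v$ is a guess. A guess hits at most two stages, and the claim follows.

(b) A task *collides* if another task has the same cell. Consider a task whose stage has a predecessor. By (A2), its cell is uniformly distributed, and it is independent of the cells of all other stages. With (A1), the task collides with probability at most $1/M^2$. So by Markov's inequality, the expected number of such stages with $s/2$ or more colliding tasks is at most $2LZ/(sM^2)\le2Z/M$.

We set these stages aside, together with the $o(Z)$ stages that are first in their walk, premature, or overtested. Let $\sigma$ be a remaining stage that is cold, as witnessed by the node $v$. In the view of $v$, let $\sigma$ become explored at a node of the block $B$. Since $\sigma$ is neither premature nor overtested, it is opened in this view before its first hit. There are two cases.

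*Case 1: $\sigma$ is opened before $B$.* Then $\sigma$ is *waiting* in the view preceding $B$, i.e., $\sigma^-$ is explored and $\sigma$ is not. Between two waiting stages of a walk, there is an explored stage whose predecessor is not explored. This stage is premature. So at most $N^{1/2}+N^{0.45}$ stages are waiting. Over all blocks, this case accounts for $O(sN^{0.7})=o(Z)$ stages.

*Case 2: $\sigma$ is opened at a node $u$ of $B$.* The marked node of $B$'s region is an ancestor of $v$. By Lemma 2(a), the array of $\sigma$ is not loaded there. Throughout $B$, it therefore has fewer than $k/q^2+c^2K\Delta\le2k/q^2$ crowded cells. Hence the opening is relevant. Only $o(Z)$ openings are lucky, so assume that it is clean.

More than $s/2$ non-colliding tasks of $\sigma$ are hit in $B$ after $u$. A hit on such a task compares it with its cell, and so the cell is visible. Lemma 1 yields a path to the cell in the heap of $u$, which starts in a record visible at $u$ and whose records are all visible within $B$. We may assume that the path is simple.

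The halos of the opening are disjoint, so at most $c$ of them contain a record visible at $u$. For each of the other cells, the path is longer than $D$, and its last $D$ records lie in the halo. Thus the halos of this opening contain at least $(s/2-c)D$ records that are visible within $B$.

The halos of different clean openings in $B$ are disjoint, and at most $c|B|$ records are visible within $B$. Summing over all blocks, the clean openings account for at most
$$\frac{cT}{(s/2-c)D}=O(\delta N/s)=O(\delta Z)$$
stages. ∎

## 5 From Views to Lower Bounds

We say that a program *accepts* one of our classes if it succeeds exactly on the queries with even secrets. On the others, it may fail or diverge. It *needs time $\Omega(n\log n)$* if there is an $\varepsilon>0$ such that for all large $s$, one of its successful runs with parameter $s$ takes time at least $\varepsilon n\log n$.

By Thm. 3, a fast program for $\mathcal Q_d$ works on a typical stage only while all $d$ arrays of its walk are loaded. We show that it loads them one inside the other, and that it later undoes each loading by backtracking. With fewer than $d$ cuts, one of these backtracking steps transmits no information.

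**Theorem 4 (Hierarchy).** *Let $d\ge1$. Every program without assignment that accepts $\mathcal Q_d$, and whose runs on $\mathcal Q_d$ have cut depth less than $d$, needs time $\Omega(n\log n)$.*

*Proof.* Let $\delta$ be a sufficiently small constant and let $s$ be large. Suppose that all successful runs with parameter $s$ take time at most $T/2$. As in Sect. 4, we stop all runs after $T$ nodes.

*Step 1: Arrays are rarely switched on.* For each array $a$ of size $k$, choose an integer threshold uniformly from $(k/(2q^2),\,k/q^2]$, independently of the secret. We say that $a$ is *on* at a node if its number of crowded cells reaches the threshold. Loaded arrays are on. By Lemma 2, an array that is on stays on along a branch, and only $O(s\Delta q^5)=o(f)$ arrays are on at any node.

A *switch node* of $a$ is a node where $a$ is on, although it is not on at the parent. A step that makes $j$ further cells of $a$ crowded leads to a switch node of $a$ with probability at most $2jq^2/k$. By Lemma 2(a), the expected number of switch nodes for level $\ell$ is therefore
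$$O(T\Delta q^2/k_\ell)=O(s\Delta q^2f^\ell).$$

An array at level $\ell\geq2$ is *exceptional* if it is on at the last node of the subtree of some switch node for level $\ell-1$. An array at level 1 is exceptional if it is on at the last node of the run. The expected number of exceptional arrays at level $\ell$ is $O(s^2\Delta^2q^7f^{\ell-1})=o(f^\ell)$.

*Step 2: Choice of two secrets.* Choose a stage $\sigma$ uniformly and independently, and let $a_1,\dots,a_d$ be the arrays of its walk. We call $(\omega,\sigma)$ *typical* if the run for $\omega$ satisfies:

- **(T1)** Whenever $\sigma$ or $\sigma^+$ is hit, all of $a_1,\dots,a_d$ are on.
- **(T2)** None of $a_1,\dots,a_d$ is exceptional.
- **(T3)** $a_1$ is on at fewer than $T/2$ nodes.

Each $a_\ell$ is uniformly distributed on its level. So by Step 1 and Markov's inequality, (T2) and (T3) hold with probability $1-o(1)$.

For (T1), suppose that $\sigma$ is preceded by at least $d$ stages, that none of the last $d$ of them is cold or premature, and that $\sigma$ and $\sigma^+$ are not premature. If $\sigma$ or $\sigma^+$ is hit at $v$, then by going backwards we see that these $d$ stages are explored in the view of $v$. They read $a_1,\dots,a_d$, so all these arrays are loaded at $v$. By Thm. 3, (T1) thus fails with probability at most $2d/M+O(\delta)+o(1)$.

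As $2d/M=1/50$, the pair is typical with probability greater than $1/2$. Let $\omega'$ result from $\omega$ by flipping the first bit of $\omega_\sigma$. Then $(\omega',\sigma)$ has the same distribution as $(\omega,\sigma)$. So we can fix the thresholds, $\sigma$, and $\omega$ such that both pairs are typical. One of the two secrets is even and the other is odd.

*Step 3: The two runs meet again after each disagreement.* A node is *common* if both runs reach it, with the same branch leading to it. Let $v$ be a common node whose test has different outcomes in the two runs. The instances differ only in $\sigma$ and $\sigma^+$. So in the run with the outcome "equal", the test hits $\sigma$ or $\sigma^+$. By (T1), all $a_\ell$ are on at $v$.

Let $u_\ell$ be the switch node of $a_\ell$ on the branch to $v$, and let $u_0$ be the root. Then $u_\ell$ lies strictly below $u_{\ell-1}$. Otherwise $a_\ell$ would be on in the whole subtree of $u_{\ell-1}$, contradicting (T2). Let $I_\ell$ be the part of the branch from $u_{\ell-1}$ to the parent of $u_\ell$. These $d$ parts are disjoint, and the cut depth is less than $d$. So we can fix an $\ell$ such that no cut in the goal of $v$ has its origin in $I_\ell$.

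Consider either run. By (T2), the last node in the subtree of $u_{\ell-1}$ is not in the subtree of $u_\ell$. So the run leaves the subtree of $u_\ell$, and it does so by resuming a choice point of a node in $I_\ell$.

We claim that from $v$ until this moment, the run executes no cut whose origin is a proper ancestor of $u_\ell$. Suppose that it executes such a cut at the node $z$. Let $y$ be the lowest common ancestor of $v$ and $z$. As $y$ lies in the subtree of $u_\ell$, the cut is in the goal of $y$. It is also in the goal of $v$. Otherwise it would have been executed on the branch between $y$ and $v$, and it would have removed the choice point of $y$ that is needed to reach $z$. By the choice of $\ell$, its origin therefore lies above $I_\ell$. But then its execution removes all choice points of $I_\ell$, which is a contradiction.

So the choice points of the proper ancestors of $u_\ell$ remain as they are at $v$, and the run resumes the topmost of them. This is the same choice point in both runs, and hence they reach another common node. In between, they stay in the subtree of $u_\ell$, where $a_1$ is on.

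*Step 4: The contradiction.* Starting at the root, we follow both runs from one common node to the next, by a single step if they agree and by Step 3 otherwise. The run for the even secret has at most $T/2$ nodes. So there are at most $T/2$ common nodes. By (T3), the run for the odd secret visits fewer than $T/2$ nodes in between. Hence neither run is stopped at a common node.

Our process can therefore only end with a common step that ends both runs in the same way. Thus the program also succeeds for the odd secret, which is a contradiction. ∎

The transformation of Schneider-Kamp et al. (2010) only has to preserve non-termination. Any transformation that also preserves termination is subject to our bound, even if it ignores answers and keeps some cuts.

**Corollary 1 (Preserving Termination).** *For every $d\ge1$, there are a program and a class of ground queries on which it has cut depth $d$ and either diverges or terminates universally in time $O(n)$, with the following property. Every program without assignment that has smaller cut depth on this class, and terminates universally on the same queries of the class, needs $\Omega(n\log n)$ steps to do so in the worst case.*

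*Proof.* Extend $\mathcal P$ by `t(S,Is,W) ← par(S,Is,W,1), loop` and `loop ← loop`. Take the queries $\mathtt t(S,\mathit{Is},0^L)$ with arguments as in $\mathcal Q_d$. By Thm. 2, they terminate exactly for even secrets, and then in linear time.

Given another program with this termination behavior, rename its symbols `par` and `fail` if necessary. Then add the clauses `par(S,Is,W,0) ← t(S,Is,W), fail` and `par(S,Is,W,0)`. The result accepts $\mathcal Q_d$, with the same cut depth and a constant-factor overhead. Now apply Thm. 4. ∎

Finally, Thm. 3 does not depend on the cut depth. So it also limits the whole hierarchy.

**Theorem 5 (Cuts Cannot Replace Assignment).** *The class $\mathcal Q_*$ is accepted in linear time by a program with assignment. Every program without assignment that accepts it needs time $\Omega(n\log n)$, regardless of its cut depth.*

*Proof.* The first claim was shown in Ex. 3. For the second, let $\delta$ be small and $s$ be large, and suppose that all successful runs take time at most $T$.

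For an even secret, the last stage of every walk is hit. Otherwise, we could flip the first bit of its word. This changes no home and no outcome of a test, so the program would succeed for an odd secret.

By Thm. 3(a), with probability $1/2-o(1)$ the secret is even and at most $N^{0.45}$ of the $N^{1/2}$ walks contain a premature stage. Consider any other walk, and a node $v$ at which its last stage is hit. All its earlier stages are explored in the view of $v$. By Lemma 2(b), only $o(f)$ of the $f$ arrays are loaded at $v$. So all but an $o(1)$ fraction of the stages of this walk are cold.

Hence the expected number of cold stages is at least $(1/2-o(1))Z$. For small $\delta$, this contradicts Thm. 3(b). ∎

## 6 Conclusions

In the model of Sect. 2, linear time forms an infinite strict hierarchy with respect to the cut depth, and assignment lies strictly above all its levels. Each separation is by a factor $\Theta(\log n)$, which is also the cost of going from the top of the hierarchy to the bottom. In particular, this is the exact worst-case cost of a cut elimination that preserves the termination behavior of ground queries.

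Our proofs use two features of the model: constants are opaque, and unification is charged for the work that it performs. We do not know whether the hierarchy remains strict over a finite signature, or when each unification counts as a single step.
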